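# Linear Attention beyond the Square-Root Barrier: Sparse Positive Keys and the Role of Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressiveness theory of the Dragon Hatchling (BDH) architecture begins with a reduction from general attention to linear attention on $n$ neurons. For arbitrarily correlated keys, this reduction supports contexts of length about $\sqrt n$, and the activations it produces are dense and signed.

We pass the square-root barrier for every affinity which is a mixture of Gaussians, in any key dimension and at any bandwidth. Error is measured relative to the attention normalizer. We prove that this is necessary, and that the barrier cannot be passed for all affinities.

For positive keys, the kind used by BDH, we determine the optimal number of neurons for each such affinity, up to a subpolynomial factor. For Laplace, Matérn and rational quadratic affinities, sparse positive keys support arbitrary contexts of length $n^{1-o(1)}$. For the affinity $\exp(-\|k-q\|^p)$ with $1\le p\le2$, the optimal length is $n^{1/p\pm o(1)}$.

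Inhibitory neurons are provably more powerful. With them, every mixture of Gaussians, including softmax attention on normalized keys at any temperature, can be expressed on contexts of length $n^{5/8-o(1)}$.

## 1 Introduction

Linear attention stores its context in a state of fixed size. How long can the context be, if this state has to reproduce a prescribed attention mechanism?

Kosowski et al. (2025) meet this question at the first step of their chain of reductions from Transformer attention to local dynamics of neurons and synapses. Their answer is Claim 7 of that paper, stated formally as its Claim 8. We call it the *BDH bound*. It concerns affinities $\phi$ which are inner products of unit feature vectors. It says that, after a random projection of these vectors to dimension $n$, linear attention approximates $\sum_\tau\phi(k_\tau,q)v_\tau$ for context lengths up to order $n/((C+1)\log n)$. Here each key is random and depends on at most $C$ earlier keys. For an arbitrary context of length $t$ one has $C=t-1$, and the bound falls to $t=O(\sqrt{n/\log n})$.

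This paper improves the exponent for arbitrary contexts.

### 1.1 Motivation

**Correlated keys.** Language repeats itself, and repetition defeats a dense projection. Suppose one key occurs $t$ times, and its feature vector is orthogonal to that of the query. A Gaussian projection gives every copy the same spurious score, of order $n^{-1/2}$. The correct output is zero, and the error is of order $t/\sqrt n$.

**Positive keys.** BDH has non-negative activations, and the next reduction in the chain, to dynamics on a graph, assumes non-negative keys. A random projection does not supply these. We would like to know what can be expressed with keys that do.

### 1.2 Intuition of results: replacing small noise by rare collisions

We control the first absolute moment of the error of a single score. Such bounds add up over a context, however its keys are correlated. A dense projection has first-moment error $n^{-1/2}$. Two sparse positive vectors, hashed into $n$ neurons, have first-moment error at most $1/n$ times the product of their $\ell_1$-norms.

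The task is then to represent the affinity by positive vectors of small $\ell_1$-norm. How small the norm can be depends on how steeply the affinity decays. Exponential decay costs almost nothing, while Gaussian decay uses up the whole gain. Inhibition recovers part of it, because the *tail* of a Gaussian is close to a signed mixture of Gaussians of polynomially small total weight.

### 1.3 Contribution of this work

**Claim 1** (informal overview). *Linear attention on $n$ neurons expresses normalized attention on arbitrary contexts of length $n^{e-o(1)}$, with the exponents $e$ below. Here $r=\|k-q\|$.*

| Affinity | BDH bound | Excitatory neurons only | With inhibitory neurons |
|---|---|---|---|
| $e^{-r^p}$ with $p\le1$, Matérn, rational quadratic | $1/2$ | $1$ (optimal) | $1$ (optimal) |
| $e^{-r^p}$ with $1<p<2$ | $1/2$ | $1/p$ (optimal) | $\ge\max\{1/p,\,5/8\}$ |
| Gaussian $e^{-r^2}$ | $1/2$ | $1/2$ (optimal) | $\ge5/8$ |
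| Any mixture of Gaussians | $1/2$ | given by Claim 2 (optimal) | $\ge5/8$ |

The formal statements are Claims 2 and 5. Claim 7 shows that the BDH bound has the right exponent if one insists on absolute error or on general affinities.

As in the BDH bound, the input is fixed before the key preparation is drawn, and the cost of computing the preparation is not counted. Our probability guarantees hold for each query separately.

### 1.4 Notation

**Attention.** Keys $k_\tau$ and queries $q$ lie in $\mathbb R^D$. Values $v_\tau$ lie in the unit ball of any Euclidean space. Unmarked vector norms are Euclidean, logarithms are natural, and $t\ge3$ is an integer. The output of attention and its total weight are
$$a=\sum_\tau\phi(k_\tau,q)\,v_\tau,\qquad Z=\sum_\tau\phi(k_\tau,q).$$

**Radial affinities.** We call $\phi$ *radial* if
$$\phi(k,q)=\psi(\|k-q\|^2),\qquad\psi(x)=\int e^{-bx}\,d\mu(b),$$
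for a probability measure $\mu$ on $(0,\infty)$. By Schoenberg (1938), these are all the continuous functions of distance which equal $1$ at zero, vanish at infinity, and are positive definite in every dimension. We write $\bar\psi=\psi+1/t$.

**Steepness.** Put $\sigma(x)=-x\psi'(x)/\psi(x)$, with $\sigma(0)=0$, and
$$K=K_\psi(t)=\sup\{\psi(x)\,e^{2\sigma(x)}:\ \psi(x)\ge1/t\}.$$
Since $\psi$ is log-convex, for $x>0$ and $y\ge0$ we have
$$\psi(y)\ge\psi(x)\,e^{\sigma(x)(1-y/x)}.\tag{1}$$
Taking $y=0$ gives $\sigma\le\log(1/\psi)$, so $1\le K\le t$. A change of bandwidth does not affect $K$.

## 2 Key preparation: a formalism for arbitrary contexts

### 2.1 Definition of an accurate preparation

**Definition 1.** A *preparation of width $n$* is a random (jointly measurable) map $X:\mathbb R^D\to[0,\infty)^n$, together with a fixed diagonal matrix $\Gamma$ with diagonal entries $\pm1$. Its score and its output are
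$$G(k,q)=X(k)^T\Gamma X(q),\qquad a^*=\Big(\sum_\tau v_\tau X(k_\tau)^T\Big)\Gamma X(q).$$
Neurons with sign $-1$ are *inhibitory*. The preparation is *excitatory* if $\Gamma=I$.

The excitatory case is the attention equation of the BDH bound, with positivity added.

**Definition 2.** A preparation is *$(t,\varepsilon,\delta)$-accurate* if, for every context of at most $t$ key-value pairs and every query,
$$\Pr\big[\|a^*-a\|>\varepsilon(1+Z)\big]\le\delta.$$

When $Z=O(1)$, this is the absolute error guarantee of the BDH bound. In general, $1+Z$ is the normalizer of causal attention in which the current token, with key $q$ and value $v$, also attends to itself. Let $Z^*$ be the output for values all equal to $1$. With probability at least $1-2\delta$,
$$\Big\|\frac{v+a^*}{1+Z^*}-\frac{v+a}{1+Z}\Big\|\le\frac{\|a^*-a\|+|Z^*-Z|}{1+Z^*}\le\frac{2\varepsilon}{1-\varepsilon}.$$
For unit vectors, $e^{\beta\langle k,q\rangle}$ is proportional to $e^{-\beta\|k-q\|^2/2}$. The Gaussian affinity therefore covers softmax attention on a shared, normalized key-query sequence, at every temperature.

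### 2.2 Reduction to a single pair

**Observation 1.** *A preparation is $(t,\varepsilon,\delta)$-accurate if there is a deterministic function $\tilde\phi$ such that, at every pair $(k,q)$,*
$$|\tilde\phi-\phi|\le\tfrac{\varepsilon}{2}\,(\phi+1/t),\qquad\mathbb E|G-\tilde\phi|\le\tfrac{\varepsilon\delta}{2}\,(\phi+1/t).$$

*Proof.* We have $\|a^*-a\|\le\sum_\tau|\tilde\phi-\phi|+\sum_\tau|G-\tilde\phi|$ and $\sum_\tau(\phi+1/t)\le1+Z$. Apply Markov's inequality to the second sum. ∎

## 3 Excitatory neurons: the optimal width for every radial affinity

### 3.1 The width formula

**Claim 2** (optimal excitatory width). *Let $\phi$ be any radial affinity.*

*(a) Let $\varepsilon,\delta\in(0,1/2]$ and $\lambda=\log(t/\delta)$. Put $E=\exp\big(C_\varepsilon\sqrt{\lambda\log(\lambda/\delta)}\big)$, for a suitable $C_\varepsilon$ depending only on $\varepsilon$. In every dimension $D$ there is an excitatory $(t,\varepsilon,\delta)$-accurate preparation of width at most $tK\cdot E$. Each key activates at most $\sqrt{tK}\cdot E$ neurons in expectation.*

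*(b) There is an absolute constant $C$ such that, if $D\ge C\log^3t$, every excitatory $(t,\frac14,\frac1{100})$-accurate preparation has width at least $tK\cdot e^{-C\sqrt{\log t}}$.*

The optimal width is thus $t^{1\pm o(1)}K_\psi(t)$. A polynomially small failure probability $\delta=t^{-c}$, with $c\le1$, costs an extra factor $t^{O_\varepsilon(\sqrt c)}$.

**Examples.**

- For $e^{-r^p}$ with $0<p\le2$, we have $2\sigma=pr^p$, so $K=\max\{1,t^{p-1}\}$.
- For $(1+r^2)^{-\alpha}$, we have $\sigma\le\alpha$, so $K$ is bounded.
- For a fixed Matérn kernel, $2\sigma=r+O(1)$ and $\phi\le\mathrm{poly}(r)\,e^{-r}$, so $K$ is polylogarithmic in $t$.

The rest of this section proves part (a). Part (b) is proved in Appendix A.1.

### 3.2 A sparse positive block for the Gaussian

We use the point process of Brown and Resnick (1977) and Kabluchko et al. (2009). The resulting features can be viewed as the positive features of Choromanski et al. (2021), thinned in the manner of locality-sensitive filters (Becker et al., 2016).

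Fix $s\ge0$ and $M\ge2$. Let $w(z)=\sqrt{2/M}\sin(\pi z/M)$ on $[0,M]$, and $w=0$ elsewhere. Draw a Poisson process of points $p=(h,g)\in\mathbb R\times\mathbb R^D$ with intensity $e^h\,dh\otimes\mathcal N(0,I)$. Define
$$z_p(k)=h+\sqrt8\,\langle g,k\rangle+4\|k\|^2,\qquad\xi_p(k)=e^{-z_p(k)/2}\,w(z_p(k)-s),$$
and let $H(k,q)=\sum_p\xi_p(k)\xi_p(q)$.

**Claim 3** (Gaussian block). *For $x=\|k-q\|^2$,*
$$(1-4\pi^2x/M^2)\,e^{-x}\le\mathbb EH\le e^{-x},\qquad\operatorname{Var}H\le e^{-s-x}.$$
*The expected number of points with $\xi_p(k)\neq0$ is at most $e^{s+M}$, and $\mathbb E\sum_p\xi_p(k)\le e^{(s+M)/2}$.*

*Proof.* Since $\mathbb E\,e^{-\sqrt8\langle g,k\rangle-4\|k\|^2}=1$, the numbers $z_p(k)$ form a Poisson process of intensity $e^z\,dz$. This gives the bound on the number of points. The bound on $\mathbb E\sum_p\xi_p(k)=\int e^{z/2}w(z-s)\,dz$ follows from Cauchy–Schwarz, as $\|w\|_2=1$.

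Let $A(u)=\int w(z)w(z+u)\,dz=1-\frac12\|w-w(\cdot+u)\|_2^2$. From $\|w'\|_2=\pi/M$ we get
$$1-\pi^2u^2/(2M^2)\le A(u)\le1.$$
The difference $z_p(k)-z_p(q)$ does not depend on $h$. Integrating over $h$ gives
$$\mathbb EH=\mathbb E_g\Big[e^{-\sqrt2\langle g,k+q\rangle-2\|k\|^2-2\|q\|^2}A\big(z_p(k)-z_p(q)\big)\Big].$$
The exponential equals $e^{-x}$ times the density of $\mathcal N(-\sqrt2(k+q),I)$ with respect to $\mathcal N(0,I)$. Under the shifted law, $z_p(k)-z_p(q)$ has mean $0$ and variance $8x$. This proves the bounds on $\mathbb EH$.

Each term of $H$ is at most $(2/M)e^{-s}\le e^{-s}$. The variance of a Poisson sum is the integral of the squared term, so $\operatorname{Var}H\le e^{-s}\,\mathbb EH$. ∎

We assign points to neurons by hashing, as in the Count-Min sketch (Cormode and Muthukrishnan, 2005).

**Observation 2** (hashing). *Let $\xi_p(k)\ge0$ be functions of the points of a Poisson process, with $\mathbb E\sum_p\xi_p(k)\le B$ for all $k$. Give each point an independent uniform label in $\{1,\dots,n\}$. Let $X_i(k)$ be the sum of $\xi_p(k)$ over the points with label $i$. Then*
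$$\langle X(k),X(q)\rangle=\sum_p\xi_p(k)\xi_p(q)+W,\qquad W\ge0,\quad\mathbb EW\le B^2/n.$$

*Proof.* The term $W$ sums $\xi_p(k)\xi_{p'}(q)$ over pairs $p\ne p'$ with equal labels. For a Poisson process, the expected sum over all pairs $p\neq p'$ is the product of the two expected sums. ∎

### 3.3 From one Gaussian to a mixture

**Observation 3** (few components suffice). *Let $\eta\in(0,1)$ and $J=\lceil\eta^{-1}\log(t/\eta)\rceil$. There are $\mu_j,b_j>0$ such that, for all $x\ge0$,*
$$0\le\psi(x)-\sum_{j=1}^J\mu_je^{-b_jx}\le\eta\,\bar\psi(x).$$

*Proof.* Write $\psi(x)=\int_0^1e^{-b(u)x}du$, where $b(u)$ is the quantile function of $\mu$. Put $u_j=e^{-j\eta}$, $\mu_j=u_j-u_{j+1}$ and $b_j=b(u_j)$. The integrand is non-increasing in $u$. Hence the sum $\Sigma$ in the statement satisfies $\Sigma\le\psi\le e^\eta\Sigma+u_J$. Finally, $u_J\le\eta/t$. ∎

For the rest of this section, fix
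$$\eta=\varepsilon/8,\qquad\kappa=\frac{\varepsilon\delta}{16J},\qquad\ell=\log(1/\kappa),\qquad L=\ell+\log t.$$
Write $m_j(x)=\mu_je^{-b_jx}$. Call component $j$ *relevant at $x$* if $m_j(x)\ge\kappa\bar\psi(x)$. A component has to be resolved only where it is relevant, and the next Claim bounds the cost of doing so.

**Claim 4** (cost of a relevant component). *If $j$ is relevant at $x$, then $\beta=b_jx$ satisfies $\beta\le L$ and $\mu_je^\beta\le K':=Ke^{3\sqrt{\ell L}}$.*

*Proof.* The first bound follows from $e^{-\beta}\ge m_j(x)\ge\kappa/t$. If $\beta\le\ell$, the second follows from $\mu_je^\beta\le e^\ell$.

Otherwise put $\theta=\sqrt{\ell/\beta}<1$ and $y=(1-\theta)x$. Then $\theta\beta\ge\ell$, so
$$\psi(y)\ge m_j(x)\,e^{\theta\beta}\ge\max\{1/t,\ \psi(x)e^{\theta\beta-\ell}\}.$$
By log-convexity,
$$\sigma(y)\ge\frac{y}{x-y}\log\frac{\psi(y)}{\psi(x)}\ge\frac{1-\theta}{\theta}(\theta\beta-\ell)=(1-\theta)^2\beta.$$
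Therefore $K\ge\psi(y)e^{2\sigma(y)}\ge\mu_je^{\beta-3\theta\beta}$. It remains to note that $\theta\beta=\sqrt{\ell\beta}\le\sqrt{\ell L}$. ∎

*Proof of Claim 2(a).* For each component which is relevant somewhere, let $\beta_j$ be the supremum of $b_jx$ over the points $x$ where it is relevant. Take an independent Gaussian block with
$$s_j=\beta_j+2\ell,\qquad M=2\pi\sqrt{L/\eta}.$$
Apply it to the keys $\sqrt{b_j}\,k$, and call its score $H_j$. For the other components put $H_j=0$. Multiply the activations of block $j$ by $\sqrt{\mu_j}$, and hash the union of all blocks into $n$ neurons. Then $G=\sum_j\mu_jH_j+W$. We apply Observation 1 with $\tilde\phi=\sum_j\mu_j\mathbb EH_j$, at a pair with $\|k-q\|^2=x$.

*Bias.* A relevant component has bias at most $(4\pi^2L/M^2)\,m_j=\eta m_j$. Any other has bias at most $m_j\le\kappa\bar\psi$. Together with Observation 3,
$$|\tilde\phi-\phi|\le(2\eta+J\kappa)\bar\psi\le\tfrac\varepsilon2\bar\psi.$$

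*Fluctuation.* For a relevant component, $s_j\ge b_jx+2\ell$, so
$$\mu_j\mathbb E|H_j-\mathbb EH_j|\le\mu_je^{-(s_j+b_jx)/2}\le\kappa m_j\le\kappa\bar\psi.$$
For any other, this quantity is at most $2m_j\le2\kappa\bar\psi$. The total is at most $2J\kappa\bar\psi=\varepsilon\delta\bar\psi/8$.

*Collisions.* By Claim 4, $\mu_je^{s_j}\le K'/\kappa^2$. So Observation 2 applies with $B^2=J^2K'e^M/\kappa^2$. Choosing $n=\lceil4tB^2/(\varepsilon\delta)\rceil$ gives $\mathbb EW\le\varepsilon\delta/(4t)$. Both conditions of Observation 1 now hold.

*Size.* Dividing $\mu_je^{\beta_j}\le K'$ by $\mu_je^{-\beta_j}\ge\kappa/t$ gives $e^{\beta_j}\le\sqrt{tK'/\kappa}$. A key therefore activates at most $Je^M\kappa^{-2}\sqrt{tK'/\kappa}$ neurons in expectation. Each of $J$, $1/\kappa$, $1/(\varepsilon\delta)$, $e^M$ and $K'/K$ is at most $\exp(O_\varepsilon(\sqrt{\ell L}))$. Since $\ell=O_\varepsilon(\log(\lambda/\delta))$ and $L=O_\varepsilon(\lambda)$, both stated bounds follow. ∎

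## 4 Inhibitory neurons: passing the barrier for softmax

By Claim 2(b), the Gaussian affinity needs $t^{2-o(1)}$ excitatory neurons. Inhibition saves a polynomial factor.

**Claim 5** (width with inhibition). *For all $\gamma,\varepsilon\in(0,1/10)$ there are $c>0$ and $t_0$ with the following property. For $t\ge t_0$, every radial affinity, in every dimension, has a $(t,\varepsilon,t^{-c})$-accurate preparation of width at most $t^{8/5+10\gamma}$.*

### 4.1 Signed mixtures of Gaussians

Say that a score has *$N$ terms* if it is a sum of $N$ expressions $\pm A(k)A(q)$, with real functions $A$. A product of scores with $N$ and $N'$ terms has $NN'$ terms. Writing $A^\pm$ for the positive and negative parts of $A$, we have
$$A(k)A(q)=2A^+(k)A^+(q)+2A^-(k)A^-(q)-|A(k)|\,|A(q)|.$$
Reserve one neuron of each sign for each of these three products. A random score with $N$ terms is then realized by a preparation of width $6N$.

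Say that $f(x)=\int_0^\infty e^{-bx}d\nu(b)$ has *weight* $\|\nu\|$, the total variation of the signed measure $\nu$. Sample $b$ from $|\nu|/\|\nu\|$ and $g$ from $\mathcal N(0,I)$. Consider
$$\pm\|\nu\|\cos\big(\sqrt{2b}\,\langle g,k-q\rangle\big),$$
taken with the sign of $\nu$ at $b$. This score has two terms, and its mean is $f(\|k-q\|^2)$ (Rahimi and Recht, 2007). The average $\hat f$ of $N$ independent copies has $2N$ terms and satisfies
$$\mathbb E|\hat f-f|\le\|\nu\|/\sqrt N.\tag{2}$$

The Gaussian has weight $1$, so error $1/t$ takes $t^2$ copies. Its tail is much cheaper.

**Claim 6** (the Gaussian tail has small weight). *Let $\chi$ be a smooth real function with compact support in $(3/5,3)$. There is $C=C(\chi)$ such that, for every $L\ge3$, some function $f_L$ of weight at most $CL^2e^{-L/5}$ satisfies*
$$|f_L(y)-\chi(y)e^{-Ly}|\le CL^{-1}e^{-L\min\{y,1\}}\qquad\text{for all }y\ge0.$$

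The proof is in Appendix A.2.

### 4.2 Joining the near and far parts

*Proof of Claim 5.* We first treat $\psi(x)=e^{-x}$. Put $L=\log t$. Implied constants depend only on $\gamma$.

*Splitting the affinity.* Choose $\chi$ as in Claim 6, with $0\le\chi\le1$ and $\chi=1$ on $[3/5+\gamma,2]$. Let $\omega=1-\chi$ on $[0,1]$, and $\omega=0$ on $(1,\infty]$. Then $\omega$ is continuous, it vanishes beyond $3/5+\gamma$, and $\omega+\chi=1$ on $[0,2]$.

Let $m=\lceil\gamma L\rceil$ and $u=e^{-x/L}$, and form the Bernstein polynomial
$$P(x)=\sum_{i=1}^m\omega\big(\log(m/i)\big)\binom mi u^i(1-u)^{m-i}.$$
It satisfies $0\le P\le1$, and expanding the powers shows that its weight is at most $3^m$. By Bernstein's approximation theorem, $P(x)-\omega(x/L)\to0$ uniformly as $t\to\infty$. Only indices with $i/m>e^{-3/5-\gamma}$ contribute. Hoeffding's inequality therefore gives some $c_1=c_1(\gamma)>0$ with
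$$P(x)\le t^{-c_1}\qquad\text{for }x\ge(3/5+2\gamma)L.\tag{3}$$
Finally, put $f(x)=f_L(x/L)$. Its weight is $O(L^2t^{-1/5})$.

*The score.* Take a Gaussian block $H$ with $s=(3/5+3\gamma)L$ and $M=\gamma L$. Hash it into $\lceil t^{8/5+5\gamma}\rceil$ neurons. This gives a score $H+W$ with $\mathbb EW\le t^{-1-\gamma}$. Independently of it, use (2) to obtain:

- a score $\hat P$ with $O(9^mt^{2\gamma})=O(t^{4.2\gamma})$ terms and $\mathbb E|\hat P-P|\le t^{-\gamma}$;
- a score $\hat f$ with $O(L^4t^{8/5+2\gamma})$ terms and $\mathbb E|\hat f-f|\le t^{-1-\gamma}$.

Set
$$G=(H+W)\hat P+\hat f,\qquad\tilde\phi=P\,\mathbb EH+f.$$
The score $G$ has $O(t^{8/5+9.2\gamma})$ terms.

*Bias.* With $\omega$ and $\chi$ evaluated at $x/L$,
$$e^{-x}-\tilde\phi=e^{-x}(1-\omega-\chi)+e^{-x}(\omega-P)+P\,(e^{-x}-\mathbb EH)+(\chi e^{-x}-f).$$
The first term is at most $t^{-2}$ in absolute value, and the second is $o(e^{-x})$. By Claim 3, the third is $O(e^{-x}/L)$ for $x\le2L$, and at most $t^{-2}$ otherwise. By Claim 6, the fourth is $O(\bar\psi/L)$. So $|\tilde\phi-\phi|=o(\bar\psi)$, uniformly in $x$.

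*Fluctuation.* By independence,
$$\mathbb E|G-\tilde\phi|\le t^{-\gamma}\,\mathbb E(H+W)+\mathbb EW+P\,\mathbb E|H-\mathbb EH|+t^{-1-\gamma}.$$
For $x\le(3/5+2\gamma)L$, the third term is at most $e^{-(s+x)/2}\le t^{-\gamma/2}e^{-x}$. For larger $x$, it is at most $2t^{-c_1}e^{-x}$ by (3). Thus $\mathbb E|G-\tilde\phi|=O(t^{-c_2}\bar\psi)$, where $c_2=\min\{c_1,\gamma/2\}$.

*General affinities.* Apply Observation 3 with $\eta=\varepsilon/8$. Use one copy of the above score on the keys $\sqrt{b_j}\,k$ for each $j$, and add the copies with weights $\mu_j$. Note that $\sum_j\mu_j(e^{-b_jx}+1/t)\le\bar\psi(x)$. So the bias is at most $(\eta+o(1))\bar\psi$, and the fluctuation is $O(t^{-c_2}\bar\psi)$. The number of terms grows by the factor $J=O_\varepsilon(\log t)$. For large $t$, Observation 1 gives the Claim with $c=c_2/2$. ∎

## 5 Analysis: limits of linear attention

### 5.1 Lower bounds without positivity

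**Claim 7** (unrestricted preparations). *Allow any score $G(k,q)=\langle X(k),Y(q)\rangle$, with random maps $X,Y$ into $\mathbb R^n$. Require failure probability at most $1/100$ on contexts of length $t$.*

*(a) For a radial affinity and error $(1+Z)/4$, we need $n=\Omega(t)$.*

*(b) For a radial affinity, $D\ge t^2$ and absolute error $1/4$, we need $n=\Omega_\psi(t^2)$.*

*(c) For $\phi(k,q)=\langle k,q\rangle$ on the unit sphere, $D\ge t^2$ and error $(1+\sum_\tau|\phi(k_\tau,q)|)/4$, we need $n=\Omega(t^2)$.*

The proof is in Appendix A.3. Part (a) shows that the first row of the table is optimal among all such preparations. Parts (b) and (c) show that a dimension-free improvement of the exponent needs both the normalization and some restriction on the affinity.

### 5.2 Comparison to other approaches

**Random features and linear sketches.** Random Fourier features (Rahimi and Recht, 2007) need width of order $t^2$, as does the BDH bound. The guarantees for the positive features of Choromanski et al. (2021) deteriorate exponentially with the squared norm of the keys.

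The closest earlier construction is the RACE sketch of Coleman and Shrivastava (2020), an array of counters indexed by locality-sensitive hashes. After rehashing, its bound for relative error at kernel density $1/t$ is $O(t^2)$ counters; better bounds hold for hashes of small range. We know of no earlier subquadratic bound for the Laplace or Gaussian affinity in this model that is free of both dimension and bandwidth.

**Structures which store keys.** Hashing-based density estimators (Charikar and Siminelakis, 2017; Charikar et al., 2020) reach relative error by retaining keys and evaluating the kernel on them. The idea of treating distance scales separately appears in the second of these works. Gorodissky and Wagner (2026) study hashing for $p$-exponential kernels. Chen et al. (2026) combine coresets, polynomial approximation and space partitioning for streaming attention. A memory of stored keys is not the Hebbian state of Definition 1.

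**Other notions of capacity.** Ghriss and Chakraborty (2026) and Guo et al. (2026) study retrieval when the keys may be chosen favorably. Here the keys and the affinity are both prescribed. Opazo (2026) proves exponential lower bounds for non-negative features which must be correct on every input at once, whereas our preparations are random.

## 6 Conclusions

### 6.1 Takeaways for model engineering

Sparse positive activations can remove the need for weakly correlated keys. For Laplace and Matérn affinities they reach almost linear context length, and each token updates only $n^{1/2+o(1)}$ of the $n$ neurons in expectation. For the Gaussian affinity, a purely excitatory read-out is polynomially weaker than one with inhibition.

### 6.2 Remaining questions

With inhibition, the width exponent of the Gaussian lies between $1$ and $8/5$, and we have not determined it. We also do not show that the feed-forward blocks of BDH can compute or learn our preparations.

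## References

- A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- B. Brown, S. Resnick. Extreme values of independent stochastic processes. *J. Appl. Probab.* 14, 1977.
- M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.
- M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. *WWW*, 2020.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.
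- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
- A. Ghriss, S. Chakraborty. Kernelized linear attention: breaking the capacity wall with symmetric cones. arXiv:2607.17419, 2026.
- B. Gorodissky, T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.
- H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang. Linear attention has superlinear capacity. arXiv:2612.03155, 2026.
- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- Z. Kabluchko, M. Schlather, L. de Haan. Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2009.
- A. Kosowski, P. Uznański, J. Chorowski, Z. Stamirowska, M. Bartoszkiewicz. The Dragon Hatchling: the missing link between the Transformer and models of the brain. arXiv:2509.26507, 2025.
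- R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory* 6, 2014.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

## A Omitted proofs

### A.1 Proof of Claim 2(b)

We use log-convexity of noise stability, as O'Donnell, Wu and Zhou (2014) did for hashing. Here it is applied to the small coordinates of the prepared keys.

Fix $x_1>0$ with $\psi(x_1)\ge1/t$. Put $\theta=1/\sqrt{\log t}$ and $x_0=(1-\theta)x_1$, and let $x_2=\infty$. Write $\psi_0=\psi(x_0)$, $\psi_1=\psi(x_1)$ and $\psi_2=1/t$. Then $t\psi_i\ge1$ for each $i$.

**Random pairs.** For $x\in[0,\infty]$, let $\mathcal P_x$ be the law of a jointly Gaussian pair $(k,q)$ with marginals $\mathcal N(0,R^2I/(2D))$ and coordinatewise correlation $e^{-x/R^2}$. Under this law, $\|k-q\|^2$ is distributed as $R^2(1-e^{-x/R^2})\,\chi_D^2/D$.

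The function $-\log\psi$ is concave, increasing and zero at $0$. Hence, for $i=0,1$ and $u>0$,
$$|\log\psi(ux_i)-\log\psi_i|\le|u-1|\log t.$$
Use the tail bound $\Pr[|\chi_D^2/D-1|>u]\le2e^{-Du^2/8}$ with $u=0.02/\log t$. For $D\ge C\log^3t$ and $R$ large enough, each of the following then fails with probability at most $0.01/t$:

- $0.9\,\psi_i\le\phi(k,q)\le1.1\,\psi_i$ under $\mathcal P_{x_i}$, for $i=0,1$;
- $\phi(k,q)\le\psi_2$ under $\mathcal P_\infty$.

**Discarding bad keys.** For each $i$, draw $q$ and then $t$ conditionally independent keys from $\mathcal P_{x_i}$, all with value $1$. By accuracy, with probability at least $0.98$,
$$\sum_\tau G(k_\tau,q)\le\tfrac54Z+\tfrac14\le2t\psi_i.\tag{4}$$
Given $X$, call $q$ *good* if $\|X(q)\|^2\le2$ and, for each $i$, (4) has conditional probability at least $1/2$.

Accuracy on the context consisting of $q$ alone shows that the first condition fails with probability at most $0.01$. By Markov's inequality, each of the other three fails with probability at most $0.04$. So $q$ is good with probability at least $0.87$.

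Let $\tilde X$ equal $X$ on good points and $0$ elsewhere. For vector-valued functions, write $[A,B]_x=\mathbb E_{\mathcal P_x}\langle A(k),B(q)\rangle$. We claim that, for every realization of $X$,
$$[\tilde X,\tilde X]_{x_i}\le16\,\psi_i\qquad(i=0,1,2).\tag{5}$$
Indeed, given a good $q$, the variables $\langle\tilde X(k_\tau),\tilde X(q)\rangle$ are independent, lie in $[0,2]$, and are at most $G(k_\tau,q)$. If their sum has mean $m$, its variance is at most $2m$. If $m>16t\psi_i$, Chebyshev's inequality shows that (4) has conditional probability at most $8/m<1/2$. This contradicts goodness, and (5) follows.

**Isolating small coordinates.** Draw $(k,q)$ from $\mathcal P_{x_0}$, and apply accuracy to $t$ copies of $k$. With probability at least $0.98$ we get $0.4\,\psi_0\le G(k,q)\le2\psi_0$. With probability at least $0.72$, this holds and both points are good. Fix a realization of $X$ for which this last event has probability at least $1/2$.

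Let $S$ be $\tilde X$ with all coordinates larger than $\sqrt{2\psi_0}$ set to zero. On the event above, every product $X_i(k)X_i(q)$ is at most $2\psi_0$, so one of its factors is at most $\sqrt{2\psi_0}$. Consequently,
$$G(k,q)\le\langle S(k),\tilde X(q)\rangle+\langle\tilde X(k),S(q)\rangle.$$
Taking expectations gives $[S,\tilde X]_{x_0}\ge\psi_0/10$.

**Log-convexity.** In terms of Hermite components,
$$[A,B]_x=\sum_{j\ge0}e^{-jx/R^2}\langle A_j,B_j\rangle_{L^2}.$$
So this form is positive semidefinite, and $F(x)=[S,S]_x$ is log-convex. Cauchy–Schwarz and (5) give $F(x_0)\ge\psi_0/1600$. Since $0\le S\le\tilde X$, we also have $F(x_1)\le16\psi_1$.

Write $\sigma=\sigma(x_1)$. By (1), $\psi_0/\psi_1\ge e^{\theta\sigma}$. The inequality $F(x_0)\le F(0)^\theta F(x_1)^{1-\theta}$ now yields, with $c=1/25600$,
$$F(0)\ge c^{1/\theta}\,\psi_0\,e^{(1-\theta)\sigma}.\tag{6}$$

**Counting neurons.** By positivity, and by (5) for $i=2$,
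$$\mathbb E\|\tilde X\|_1=\|\mathbb E\tilde X\|_1\le\sqrt n\,\|\mathbb E\tilde X\|\le\sqrt{16n/t}.$$
Hence $F(0)=\mathbb E\|S\|^2\le\sqrt{2\psi_0}\,\mathbb E\|\tilde X\|_1\le\sqrt{32\psi_0n/t}$. Comparing with (6), and using $\psi_0\ge\psi_1$,
$$n\ge\tfrac1{32}\,c^{2/\theta}e^{-2\theta\sigma}\cdot t\,\psi_1e^{2\sigma}.$$
Both $1/\theta$ and $\theta\sigma$ are at most $\sqrt{\log t}$. Taking the supremum over $x_1$ completes the proof. ∎

### A.2 Proof of Claim 6

We correct a smooth cut-off to a holomorphic function by the standard $\bar\partial$-method, with a weight built for this problem. The tool is the one-variable case of Theorem 4.4.2 of Hörmander (1990):

> Let $\Phi$ be subharmonic on an open set $\Omega\subset\mathbb C$, and let $\int_\Omega|g|^2e^{-\Phi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int_\Omega|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\Omega|g|^2e^{-\Phi}$.

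If $g$ is smooth, so is $v$. Below, $z=y+iu$, and the constants $c,C>0$ depend only on $\chi$.

**The weight.** Write $z=\cos(\alpha+i\beta)$ with $\alpha=\alpha(z)\in[0,\pi]$. Then
$$y=\cos\alpha\cosh\beta,\qquad|u|=\sin\alpha\,|\sinh\beta|,\qquad|z\pm1|=\cosh\beta\pm\cos\alpha.$$
The last identity shows that $\alpha$ is Hölder continuous on $\mathbb C$ with exponent $1/2$. It is harmonic off the real rays $|y|\ge1$, non-negative, and zero on $[1,\infty)$. So it is subharmonic for $y>-1$. For $y\ge0$, the identities also give
$$\alpha(y)\le\alpha(z)\le\pi/2,\qquad\alpha(z)\ge|u|/(1+|z|).\tag{7}$$

On $\Omega=\{y>-1/2\}$, define
$$U(z)=-1+\frac2\pi\int_{3/5}^1\alpha(z/r)\,\frac{r\,dr}{\sqrt{1-r^2}}.$$
This function is subharmonic and Hölder continuous with exponent $1/2$. It has three further properties.

(U1) *For $y\ge0$, $U(z)\le-1/5$.* This follows from $\alpha\le\pi/2$ and $\sqrt{1-(3/5)^2}=4/5$.

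(U2) *For real $y\ge0$, $U(y)\le-\min\{y,1\}$, with equality if $y\ge3/5$.* For $y\ge1$, the integrand vanishes. For $y<1$, write $\arccos(y/r)=\int_y^r(r^2-s^2)^{-1/2}ds$ and exchange the integrals:
$$\frac2\pi\int_y^1\frac{r\arccos(y/r)}{\sqrt{1-r^2}}\,dr=\int_y^1\frac2\pi\int_s^1\frac{r\,dr}{\sqrt{(r^2-s^2)(1-r^2)}}\,ds=1-y.$$
The definition of $U(y)$ omits only the part with $r<3/5$.

(U3) *For $y\in\operatorname{supp}\chi$ and $|u|\le1$, $U(z)\ge-y+c|u|$.* By (7), $\alpha(z/r)\ge\alpha(y/r)$ for all $r$. For $r$ between $3/5$ and $\min\{1,\min\operatorname{supp}\chi\}$, we have $\alpha(y/r)=0$ and $\alpha(z/r)\ge|u|/5$. So $U(z)\ge U(y)+c|u|$, and $U(y)\ge-y$ by (U2).

**The correction.** Let $\chi_1(y)=(1+y)^4\chi(y)$. Let $\vartheta$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Put
$$\tilde\chi(z)=\vartheta(u)\sum_{j=0}^3\chi_1^{(j)}(y)\frac{(iu)^j}{j!},\qquad g=e^{-Lz}\,\bar\partial\tilde\chi.$$
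The sum telescopes under $\bar\partial$, so $|\bar\partial\tilde\chi|\le C|u|^3$. By (U3),
$$|g|\le C|u|^3e^{-cL|u|}e^{LU},\qquad|\tilde\chi e^{-Lz}|\le Ce^{LU}.$$
In particular, $\int|g|^2e^{-2LU}\le CL^{-7}$. Apply Hörmander's theorem with $\Phi=2LU$ to obtain $v$.

Let $\rho=L^{-2}$. For $y\ge-\rho$, the disc $\Delta$ of radius $\rho$ around $z$ lies in $\Omega$, and $LU$ varies by at most $C$ on it. The Cauchy–Pompeiu formula, averaged over radii, gives
$$|v(z)|\le C\big(\rho^{-1}\|v\|_{L^2(\Delta)}+\rho\sup_\Delta|g|\big)\le CL^{-1}(1+|z|^2)\,e^{LU(z)}.\tag{8}$$
The function
$$f(z)=\frac{\tilde\chi(z)e^{-Lz}-v(z)}{(1+z)^4}$$
is holomorphic on $\Omega$. By (8) and (U2), it satisfies the required approximation on $[0,\infty)$. By (8), (U1) and Hölder continuity,
$$|f(z)|\le Ce^{-L/5}/(1+|z|^2)\qquad\text{for }y\ge-\rho.$$

**Recovering the mixture.** For $b\ge0$, define
$$\nu(b)=\frac1{2\pi i}\int_{\operatorname{Re}z=-\rho}f(z)\,e^{bz}\,dz.$$
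Then $|\nu(b)|\le Ce^{-L/5}e^{-\rho b}$, so $\int_0^\infty|\nu|\le CL^2e^{-L/5}$. For real $y\ge0$, Fubini's theorem and Cauchy's formula give
$$\int_0^\infty\nu(b)e^{-by}\,db=\frac1{2\pi i}\int_{\operatorname{Re}z=-\rho}\frac{f(z)}{y-z}\,dz=f(y).$$
Take $f_L=\operatorname{Re}f$ on $[0,\infty)$. ∎

### A.3 Proof of Claim 7

In each case we choose a random context, which determines a *target* function of the query with values $\pm1$. We also choose an independent random query. The distance between two functions is the probability that they differ on this query. We check two facts:

1. A fixed threshold on $a^*$ predicts the target with error probability at most $0.03$.
2. Two independent targets are within distance $1/4$ with probability $e^{-\Omega(m)}$.

These imply $n=\Omega(m)$, as follows. Fix a realization of $X,Y$ with error at most $0.03$. The prediction is an affine halfspace evaluated at $Y(q)$, and these functions form a class of VC dimension at most $n+1$. Under any probability measure, a class of VC dimension $V\ge1$ has a $0.06$-cover of size at most $C^V$, for an absolute constant $C$ (Dudley, 1978).

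By Markov's inequality, at least half of the targets are within $0.06$ of their prediction, and so within $0.12$ of the cover. Two independent targets are therefore within distance $0.24$ with probability at least $1/(4C^{n+1})$. Comparing with the second fact gives $n=\Omega(m)$.

**(a)** Take $m=t$ keys with pairwise affinities at most $1/(10t)$, and independent uniform values $\pm1$. The query is a uniformly chosen key $k_\tau$, and the target is $v_\tau$. We have $|a-v_\tau|\le0.1$ and $Z\le1.1$, so an accurate output has the sign of $v_\tau$. The second fact is Hoeffding's inequality.

**(b)** Take $m=\lfloor ct^2\rfloor$ for a small $c=c(\psi)\le1$. We may assume that $t$ is large. Let $k,q$ be independent uniform unit vectors in $\mathbb R^m$. The context is $t$ copies of $k$ with value $1$, and the target is the sign of $\langle k,q\rangle$.

With probability at least $0.98$, we have $|\langle k,q\rangle|\ge0.02/\sqrt m$. In that case $a-t\psi(2)$ has the sign of the target, and
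$$|a-t\psi(2)|\ge2t\,|\psi'(4)|\,|\langle k,q\rangle|\ge1$$
if $c$ is small enough. So the threshold $t\psi(2)$ gives the first fact. Two targets are within distance $1/4$ only if their keys have inner product at least $1/\sqrt2$. The second fact then follows from concentration on the sphere.

**(c)** Use the context of (b), with a small absolute constant $c$ and threshold $0$. With probability at least $0.98$, we have $|a|=t|\langle k,q\rangle|\ge1$. The permitted error $(1+|a|)/4$ is then smaller than $|a|$, so an accurate output has the sign of the target. ∎
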